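# The eigenvalues of real Kaczmarz and Gauss–Seidel iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge3$ we determine which complex numbers are eigenvalues of a product of $n$ orthogonal projections onto real hyperplanes. Equivalently, we find all eigenvalues of the unrelaxed Gauss–Seidel iteration over real symmetric positive semidefinite $n\times n$ matrices with positive diagonal. The set is a star-shaped region together with a spike on the negative axis. Outside an angle $O(n^{-2})$ around that axis, its boundary is the $n$th power of an arc of the circle $|1+\mu|=2\cos(\pi/n)$. For $n\geq4$, the rest of the boundary is given by Zolotarev polynomials.

## 1 Introduction

A *configuration* is a list of unit vectors $a_1,\dots,a_n\in\mathbb R^d$. Put
$$Q_j=a_ja_j^T,\qquad P_j=I-Q_j,\qquad A=P_n\cdots P_1 .$$
One sweep of Kaczmarz's method on a consistent system multiplies the error by $A$. So does one cycle of continual linear regression through $n$ consistent tasks with one sample each [Evr+22]. The eigenvalues of $A$ say how slowly a component of the error decays and how quickly it oscillates.

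Let $\Lambda_n$ be the set of all eigenvalues of all such $A$. It suffices to take $d=n+1$, so $\Lambda_n$ is compact.

If $S$ has columns $a_j$ and $G=S^TS=I+L+L^T$ with $L$ strictly lower triangular, then $A=I-S(I+L)^{-1}S^T$. Apart from $1$, this has the same eigenvalues as the Gauss–Seidel matrix $I-(I+L)^{-1}G$. Diagonal scaling does not change the Gauss–Seidel spectrum. Hence, for $n\ge2$, $\Lambda_n$ is also the set of Gauss–Seidel eigenvalues of real symmetric positive semidefinite matrices of order $n$ with positive diagonal.

### 1.1 Main result

Write $\gamma=\cos(\pi/n)$ and $\tau=\cos(2\pi/n)$. For $n\ge4$ the boundary is built from two arcs. The first is
$$\{\mu^n:\ |1+\mu|=2\gamma,\ \operatorname{Im}\mu>0,\ \gamma(2\gamma-1)\le|\mu|^2\le1\}.\tag{1}$$

For the second, let $b\ge1$. Let $Z_b$ be the real polynomial of degree $n$ with real critical points $c<m_2<\dots<m_{n-1}$ and successive critical values $-b,1,-1,1,\dots$. It exists and is unique up to an increasing affine change of variable [Dav57]. It is a Chebyshev polynomial for $b=1$ and a Zolotarev polynomial for $b>1$. Write
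$$Z_b^{-1}[-1,1]=[e_1,e_2]\cup[e_3,e_4],\qquad e_2\le c\le e_3,\qquad m=m_2,$$
$$U_b(x)=\frac{(x-e_2)(x-e_3)(x-e_4)}{(x-e_1)(x-m)^2}.\tag{2}$$
The equation $U_b(x)=1$ is quadratic. Lemma 5 shows that its roots are nonreal exactly for $b$ in an interval $[1,b_n)$. For $1\le b\le b_n$ let $x_b$ be the root with $\operatorname{Im}x_b\ge0$, and define $\lambda_b$ by
$$\lambda_b+\lambda_b^{-1}=2Z_b(x_b),\qquad|\lambda_b|<1.$$
Let $\mathcal C_n$ be the union of (1) and $\{\lambda_b:1\le b\le b_n\}$. By the same lemma, it is a simple arc from $1$ to a negative number.

**Theorem 1.** *For $n\ge4$,*
$$\Lambda_n=[-\gamma^n,1]\ \cup\ \{t\lambda,\ t\bar\lambda:\ \lambda\in\mathcal C_n,\ 0\le t\le1\},$$
*and every point of $\mathcal C_n$ is attained in $\mathbb R^3$. For $n=3$,*
$$\Lambda_3=[-\tfrac18,1]\cup\{|\lambda|\le1:\ 2\operatorname{Re}\lambda\ge3|\lambda|^{4/3}-|\lambda|^2\}.$$

The arc (1) ends at the angle
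$$\delta_n=n\arccos\Big(\tfrac{1+\gamma}{2}\sqrt{2-1/\gamma}\Big)-\pi\sim\frac{3\pi^3}{32n^2}$$
from the negative axis. So the theorem has the following explicit consequence.

**Corollary 2.** *Let $n\ge4$, $r\ge0$ and $0<\psi\le\pi-\delta_n$. Then $re^{\pm i\psi}\in\Lambda_n$ if and only if*
$$\big|1+r^{1/n}e^{i(2\pi-\psi)/n}\big|\le2\cos(\pi/n).$$

Section 8 shows that this formula does not extend to all $\psi<\pi$.

### 1.2 Related work

The Ostrowski–Reich theorem places the Gauss–Seidel spectrum of a positive definite matrix in the unit disc, and for consistently ordered matrices that spectrum is real [You71]. Products of finitely many projections have numerical range in a Stolz region [DD99; BS16]. For a recent study of the Kaczmarz spectrum, see [HH26]. The analogous question for stochastic matrices was answered by Karpelevich [Kar51].

The closest work is that of Swartworth, Needell, Ward, Kong and Jeong [Swa+23]. They found the union of the numerical ranges of all products of $n-1$ projections. It is the region $\Gamma_n$ bounded by $((1-t)+te^{2\pi i/n})^n$, $0\le t\le1$, and it contains $\Lambda_n$. They realize its boundary by real projections onto planes in $\mathbb R^4$, and remark that codimension one does not suffice. Theorem 1 settles the codimension-one problem for eigenvalues. It does not address numerical ranges or change the order of their forgetting bound.

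As in [Swa+23], the proof studies critical configurations. In our problem they need not be regular. The first-order condition is a discrete Lax equation of the kind studied by Moser and Veselov [MV91]. We eliminate its unwanted solutions with dressing transformations, a standard device for integrable systems [TU00].

## 2 Real eigenvalues, three hyperplanes, and regular configurations

**Proposition 3.** *For $n\ge3$, $\Lambda_n\cap\mathbb R=[-\gamma^n,1]$. Theorem 1 holds for $n=3$.*

*Proof.* Suppose $Aw=\lambda w$ with $w$ real and $\lambda<0$. The projections turn $w$ through angles $\theta_j<\pi/2$ whose sum is at least $\pi$. By concavity of $\log\cos$, we get $|\lambda|=\prod\cos\theta_j\le\gamma^n$. Conversely, lines in $\mathbb R^2$ at angles $j\theta$ give the eigenvalue $\cos^{n-1}\theta\,\cos((n-1)\theta)$. For $0\le\theta\le\pi/n$ this runs from $1$ to $-\gamma^n$.

For $n=3$, let $p$ be the product and $s$ the sum of squares of the three entries of $G$ below the diagonal. Then
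$$\det(\lambda(I+L)+L^T)=\lambda\big(\lambda^2-(s-p)\lambda+p\big),\qquad\det G=1-s+2p.$$
A nonreal root has $|\lambda|^2=p$ and $2\operatorname{Re}\lambda=s-p\ge3p^{2/3}-p$. Conversely, for $0<p\le1$, the entries $\sqrt{p/t},\sqrt{p/t},t$ with $p^{1/3}\le t\le1$ realize every $s\in[3p^{2/3},1+2p]$ with $G\succeq0$. The constraint $s\le1+2p$ only says $|1-\lambda|^2\ge0$. □

**Proposition 4.** *For $n\ge3$, $\Lambda_n$ contains $\mu^n$ for every $\mu$ on the upper arc of $|1+\mu|=2\gamma$ from $e^{2\pi i/n}$ to $2\gamma-1$.*

*Proof.* Let $R$ be a rotation of $\mathbb R^3$ by $2\pi/n$, and let $a$ be a unit vector with squared axial component $t$. For $a_j=R^{-j}a$ we have $A=((I-aa^T)R)^n$. The characteristic polynomial of $(I-aa^T)R$ is $\mu$ times
$$t(\mu^2-2\tau\mu+1)+(1-t)(\mu-1)(\mu-\tau)=\mu^2-(\tau+s)\mu+1+\tau-s,\tag{3}$$
where $s=1-t(1-\tau)\in[\tau,1]$. A nonreal root satisfies $|1+\mu|^2=2+2\tau=4\gamma^2$. The number $(\tau+s)/2$ covers $[\tau,\gamma^2]$, which contains the real part of every point of the arc. □

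From now on $n\ge4$.

## 3 The Zolotarev arc

Given a polynomial $Z$ and a point with $Z(x)\notin[-1,1]$, let $\ell(x)$ be the solution of $\ell+1/\ell=2Z(x)$ with $|\ell|<1$.

We first record the Chebyshev case. Take
$$Z(x)=T_n(-x),\qquad U(x)=\frac{(x+s)^2(x-1)}{(x+1)(x+\tau)^2},\qquad\tau<s\le\gamma.\tag{4}$$
Substituting $x=-(\mu+1/\mu)/2$ with $|\mu|<1$ gives
$$\ell=\mu^n,\qquad\sqrt U=\frac{(1+\mu)(1-2s\mu+\mu^2)}{(1-\mu)(1-2\tau\mu+\mu^2)}.$$
So the finite solutions of $U=1$ come from the roots of (3).

At $s=\gamma$ the discriminant of (3) is $(2\gamma-1)(\gamma-1)(2\gamma^2+5\gamma+1)<0$, and it decreases when $s$ decreases. Hence the roots are nonreal, with $|\mu|^2=1+\tau-s$. Their $n$th powers trace the arc (1) and its conjugate, apart from the point $1$. The case $s=\gamma$ is the pair $(Z_1,U_1)$, so the two parts of $\mathcal C_n$ join.

**Lemma 5.** *There is $b_n\in(1,\infty)$ such that $U_b=1$ has nonreal roots exactly for $1\le b<b_n$. Along $\mathcal C_n$ the modulus decreases strictly, and the argument decreases strictly from $2\pi$ to $\pi$. The endpoint $\lambda_*=\lambda_{b_n}$ is negative.*

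*Proof.* Drop the subscript $b$ and normalize $[e_3,e_4]=[-1,1]$. Critical values are local coordinates on polynomials with simple critical points, modulo affine changes of variable. So the data are continuous for $b\ge1$ and smooth for $b>1$.

*Signs.* Put $m_n=e_4$. Listing the zeros of $Z\pm1$ gives
$$U=\frac{Z+1}{Z-1}\prod_{4\le k\le n,\ k\text{ even}}\Big(\frac{x-m_k}{x-m_{k-1}}\Big)^2.\tag{5}$$
Thus $U'>0$ on $(-\infty,e_1)$ and on $(e_2,c]$. Write
$$U-1=\frac{N(x)}{(x-e_1)(x-m)^2}.$$
Expanding (2) and (5) at infinity shows that the quadratic $N$ has leading coefficient
$$\kappa=e_1+2m-e_2-e_3-e_4=-2\sum_{4\le k\le n,\ k\text{ even}}(m_k-m_{k-1})<0.\tag{6}$$
The logarithmic derivative of $Z+1$ vanishes at $m$, so
$$\frac1{m-e_2}+\frac1{m-e_3}\ge\frac2{m_3-m}>\frac1{e_4-m}.$$
Since $N(m)<0$, this says $N'(m)<0$. Hence $N$ attains its maximum to the left of $m$. In particular, a double root of $N$ must lie in $(c,e_3)$.

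*Dependence on $b$.* The polynomial $\partial_bZ$ equals $-1$ at $c$ and vanishes at the other critical points. Therefore
$$W:=-\frac{\partial_bZ}{Z'}=\frac1{Z''(c)(x-c)}+(\text{an affine function}).$$
The points $e_i$ and $m$ move with velocity $W$. Differentiating (2) gives
$$(\partial_b+W\partial_x)Z=0,\qquad(\partial_b+W\partial_x)\log U=\frac{\omega}{x-c},\qquad\omega=\frac{U'(c)}{U(c)Z''(c)}>0.\tag{7}$$
At a double root of $N$, (7) gives $\partial_bN>0$. So $\max N$ has positive derivative in $b$ whenever it vanishes. It is negative at $b=1$.

Now let $b\to\infty$. The coefficients of $Z$ stay bounded, because $|Z|\le1$ on $[-1,1]$. Hence $c,e_2\to-\infty$, and a zero of $Z$ escapes to infinity. Every limit of $Z$ has degree at most $n-1$ and $n$ alternation points in $[-1,1]$, so it is $\pm T_{n-1}$. Thus $m\to m_\infty=-\cos(\pi/(n-1))<0$.

By (6), $e_2-e_1$ is bounded. So $U(x)\to(x^2-1)/(x-m_\infty)^2$, which exceeds $1$ for sufficiently negative $x$. Therefore $\max N$ is eventually positive, and it has exactly one zero $b_n$.

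*Monotonicity.* On (1), monotonicity holds because the circle surrounds $0$ and has center $-1$. For the second arc, the zeros of $Z'$ and $Z^2-1$ give
$$\frac{\ell'}{\ell}=-\frac{n(x-c)}{(x-e_1)(x-m)\sqrt U}.$$
Combining this with (7) and $U(x_b)=1$,
$$\frac{d}{db}\log\lambda_b=\frac{n\omega(x_b-m)}{N'(x_b)}=\frac{n\omega}{2|\kappa|\operatorname{Im}x_b}\,i(x_b-m).$$
Since $\operatorname{Im}x_b>0$ and $\operatorname{Re}x_b<m$, both the real and imaginary parts are negative. Finally, the branch of $\arg\ell$ on the upper half-plane that equals $2\pi$ at $m$ equals $\pi$ on $(e_2,e_3)$, where $x_b$ ends. □

## 4 Optimizing configurations span at most four dimensions

We set aside the finitely many *exceptional circles*
$$|\lambda|^2=\cos^k(2\pi l/k),\qquad k\le n,\quad1\le l<k/4,\qquad k,l\in\mathbb Z.$$
They occur only for $n\ge5$. By concavity of $\log\cos$, their radii are at most $\tau^{n/2}$.

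Let $\lambda$ be a nonreal boundary point of $\Lambda_n$ that is not on these circles. Take any configuration with $Aw=\lambda w$, $w\neq0$. Call a complex vector $y\ne0$ a *multiplier* if $y^TA=\lambda y^T$ and $\operatorname{Re}(y^T\,\delta A\,w)=0$ for every first-order variation of the configuration.

A multiplier exists. Otherwise the derivative of $(A-\lambda)w$ with respect to $(a_1,\dots,a_n,w)$ would be onto, and $\lambda$ would be interior by the implicit function theorem.

Put $w_0=w$, $w_j=P_jw_{j-1}$, $y_n=y$, $y_{j-1}=P_jy_j$, and
$$X_j=2\operatorname{Re}(w_jy_j^T),\qquad\xi_0=y_j^Tw_j.$$
The number $\xi_0$ does not depend on $j$, and $X_n=X_0$. Since $\lambda\ne\bar\lambda$, we also have $y_j^T\bar w_j=0$.

Let $E_j$ and $F_j$ be spanned by the real and imaginary parts of $w_j$ and $y_j$, respectively. These are planes, and they are the ranges of $X_j$ and $X_j^T$. Also $P_j$ is injective on $E_{j-1}$, and $a_j\perp F_{j-1}$.

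For a complex parameter $u$ define
$$P_j(u)=I-\frac{2}{1+u}Q_j,\qquad A(u)=P_n(u)\cdots P_1(u).$$
Then
$$A(1)=A,\qquad A(\infty)=I,\qquad A(-u)^TA(u)=I,\qquad\det A(u)=\Big(\frac{u-1}{u+1}\Big)^n.$$
The matrix $A(u)$ is a contraction for $\operatorname{Re}u>0$ and is unitary for imaginary $u$.

**Lemma 6.** *The antisymmetric part $\Omega$ of $X_j$ does not depend on $j$. With $X_j(u)=X_j+(u-1)\Omega$,*
$$X_j(u)P_j(u)=P_j(u)X_{j-1}(u).\tag{8}$$

*Proof.* The variation $\delta P_j=[K,P_j]$, with $K$ antisymmetric, gives $\operatorname{tr}K(X_j-X_{j-1})=0$. This is the first claim.

After multiplication by $1+u$, the difference of the two sides of (8) is affine in $u$. It vanishes at $1$ because $X_jP_j=P_jX_{j-1}$. It vanishes at $-1$ because $X_j(-1)=X_j^T$ and $Q_jX_j=X_{j-1}Q_j=0$. □

So $X(u):=X_0(u)$ commutes with $A(u)$. It satisfies $X(-u)=X(u)^T$ and is Hermitian for imaginary $u$. Note also that if $E_j\cap F_j=0$, then $\Omega$ has rank $4$ and range $E_j+F_j$.

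**Proposition 7.** *For every multiplier, $\xi_0$ is nonreal. The space $V=E_j+F_j$ does not depend on $j$, has dimension $3$ or $4$, and is spanned by $a_1,\dots,a_n$. For generic $u$, $X(u)$ is invertible on $V$. The eigenvalue $\lambda$ is simple.*

*Proof.* Call step $j$ *active* if $w_j\ne w_{j-1}$. Some step is active, and so $|\lambda|<1$.

*Step 1: $\xi_0\ne0$.* Otherwise $E_j\perp F_j$, and $E_j\oplus F_j=\operatorname{ran}\Omega$ for all $j$. At an active step, $a_j$ lies in this range and is orthogonal to $F_{j-1}$. So $a_j\in E_{j-1}$, which contradicts injectivity.

*Step 2: $\xi_0$ is not real.* Otherwise scale $y$ so that $\xi_0=1$. Then $X_j^2=X_j$, and consequently
$$X_j(u)^2-X_j(u)=(u^2-1)\Omega^2.$$
By (8), the symmetric matrix $\Omega^2$ commutes with every $X_j$ and $P_j$. Since $A$ has no real eigenvector in $E_0$, there is $\nu\ge0$ with $\Omega^2=-\nu^2$ on every $E_j$.

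As $X_j$ is the identity on $E_j$, we have $\Omega E_j\perp E_j$ and $F_j=X_j^TE_j=(I-2\Omega)E_j$. If $\nu=0$, then $F_j=E_j$ and no step is active. So $\nu>0$. Use $\Omega/\nu$ as multiplication by $i$ on $\operatorname{ran}\Omega\cong\mathbb C^2$. Then $E_j\perp iE_j$ and $F_j=e^{-i\theta}E_j$, where $\theta=\arctan2\nu$.

At an active step, $a_j=ie^{-i\theta}v$ for a unit vector $v\in E_{j-1}$. On $E_{j-1}$, the map $P_j$ therefore shrinks $v$ by $\cos\theta$, fixes the perpendicular direction, and then applies the unitary that multiplies the line $\mathbb Cv$ by $e^{-i\theta}$.

Suppose $k$ steps are active. The product of these unitaries preserves $E_0$. It also preserves its orientation, since $\det(A|_{E_0})=|\lambda|^2>0$. Hence its determinant $e^{-ik\theta}$ is $1$. As $|\lambda|^2=\cos^k\theta$, this puts $\lambda$ on an exceptional circle.

*Step 3: the space $V$.* Suppose that $X(u)$ has generic rank $2$. The determinant of $A(u)$ on its range is a rational function of $u$. It equals $|\lambda|^2$ at $u=1$, and $A(u)^{-1}$ is locally bounded everywhere else on the sphere. So this function has no zero and is constant. Its value at $\infty$ is $1$, a contradiction.

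By (8) all $X_j(u)$ have the same generic rank, which is thus at least $3$. It is $4$ if $\dim(E_j+F_j)=4$. So the generic range of $X_j(u)$ is the complexification of $V_j=E_j+F_j$, and $P_j(u)$ carries that of $V_{j-1}$ to that of $V_j$. Letting $u\to\infty$ gives $V_{j-1}=V_j=V$. Then $Q_jV\subset V$, so each $a_j$ lies in $V$ or in $V^\perp$.

The map $A|_V$ has eigenvalues $0,\lambda,\bar\lambda$ and at most one more, which is real. So $\lambda$ is simple on $V$.

*Step 4: no $a_j$ lies in $V^\perp$.* Suppose $a_j\perp V$. Replace it by a unit vector $a\in V$ orthogonal to $E_j$ but not to $F_j$. Replace any other vectors in $V^\perp$ by one common vector in $V^\perp$. This leaves all $w_i$ unchanged, so the new configuration has a multiplier $\tilde y$.

By Lemma 6, $\operatorname{Re}((a^T\tilde y_j)w_j)\,a^T$ is symmetric. Since $a\perp E_j$, this forces $a^T\tilde y_j=0$. Thus $\tilde y$ remains a left eigenvector when factor $j$ is omitted. By simplicity it is a multiple of $y$, so $a\perp F_j$, a contradiction.

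Finally, $w$ and $y$ lie in the complex span of the $a_j$ because $\lambda\ne1$. So the $a_j$ span $V$. □

We now work in $V=\mathbb R^d$ with $d\in\{3,4\}$. Call $\lambda$ *extremal* if, for some $\xi_0\ne0$ and some $C$,
$$\operatorname{Re}\big(\xi_0\log(\tilde\lambda/\lambda)\big)\le C|\tilde\lambda-\lambda|^2\qquad\text{for all }\tilde\lambda\in\Lambda_n\text{ near }\lambda.\tag{9}$$
A nonzero point of $\Lambda_n$ nearest to an exterior point is extremal. So extremal points are dense in the nonreal boundary.

**Through Section 6, $\lambda$ is extremal.** We scale the left eigenvector so that $y_j^Tw_j$ is the number $\xi_0$ in (9). Then $\xi_0\,\delta\log\lambda=y^T\delta A\,w$, so $y$ is a multiplier. The same is true for every other configuration with eigenvalue $\lambda$.

**Lemma 8.** *Zero is a simple eigenvalue of $A$.*

*Proof.* Since $\operatorname{adj}P_j=Q_j$, we have $\operatorname{tr}\operatorname{adj}A=\prod_ja_j^Ta_{j+1}$, with indices mod $n$. After a cyclic shift, it suffices to rule out $a_1\perp a_2$.

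Suppose $a_1\perp a_2$, and let $K$ be their span. Write $w_0=w_2+p$ and $y_2=y_0+q$, with $p,q\in K\otimes\mathbb C$. Every orthonormal basis $(a,a')$ of $K$, used in place of $(a_1,a_2)$, gives the same product $A$.

For that configuration, the $K\times K$ block of $X_1-X_0$ is $2\operatorname{Re}\big((a'^Tp)(a^Tq)\big)a'a^T$. It is symmetric, so it vanishes. As the basis is arbitrary, $\operatorname{Re}(pq^T)=tI_K$ for some real $t$. Symmetry of $X_2-X_0$ gives $\operatorname{Re}(w_2q^T)=-\operatorname{Re}(y_0p^T)$.

Let $W,R,Y,S$ have as their two columns the real and imaginary parts of $w_2,p,\bar y_0,\bar q$, respectively. The two relations become
$$RS^T=tI_K,\qquad WS^T=-YR^T.$$
If $R^Ta=0$ for some $a\in K$, then $S^Ta=0$, so $a\perp E_2+F_2=V$ and $a=0$. Thus $R$ has rank $2$, and $Y=-tW(R^TR)^{-1}$. The nonzero eigenvalues of $X_0$ are those of
$$2Y^TW=-2t(R^TR)^{-1}W^TW.$$
These are real, but $\xi_0$ is one of them. This contradicts Proposition 7. □

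## 5 Reducing to a polynomial via a conic

**Proposition 9.** *There are real rational functions $U,\xi$, with $\deg U=d$, and a real polynomial $Z$ of degree $n$ with the following properties.*

1. *If $U(x)=u^2$ is finite and $\operatorname{Re}u\ge0$, then $X(u)$ and $A(u)$ have a common eigenvector. Its eigenvalues are $\xi(x)$ and a number $\ell$ with $|\ell|\le1$ and $\ell+1/\ell=2Z(x)$. For generic $u$, both matrices have simple spectrum.*
2. *$Z^{-1}[-1,1]=U^{-1}[-\infty,0]\subset\mathbb R$, and $Z=1$ at every pole of $U$.*
3. *$U=1+\kappa/x+O(x^{-2})$ with $\kappa\ne0$. The equation $U=1$ has exactly two nonreal solutions $x_0,\bar x_0$, and $\ell(x_0)=\lambda$.*
4. *If $d=4$, then $U$ has two double poles. At these, $\xi$ has simple poles with residues of opposite signs.*
5. *If $d=3$, then $U$ has the form (2) with $e_1<e_2\le e_3<m<e_4$, and $\xi=\rho/(x-m)$ with $\rho\ne0$.*

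*Proof.* The $k$th elementary symmetric function of the eigenvalues of $X(u)$ is even in $u$, of degree at most $k$. Since $X(1)$ has rank $2$, the third vanishes at $u=1$ and the fourth vanishes there to second order.

Put $\eta=(1-u^2)/\xi$. The equation for a nonzero eigenvalue $\xi$ becomes that of a real conic:
$$(\xi-\xi_0)(\xi-\bar\xi_0)+c_2\xi\eta+c_3\eta+c_4\eta^2=0,\qquad U:=u^2=1-\xi\eta.\tag{10}$$
Here $c_2\ne0$, since $X(1)$ is not symmetric. By generic invertibility, $c_4\ne0$ if $d=4$, while $c_4=0\ne c_3$ if $d=3$.

Points of the conic with $U<0$ are real, because $X(u)$ is then Hermitian. If the conic were a union of lines, the line through $(\xi_0,0)$ would have at most one real point, although $U$ takes every negative value on it. So the conic is smooth and has real points. Choose a real rational parameter $x$ on it.

*The function $U$.* Since negative values are taken only at real $x$, the zeros and poles of $U$ are real and at most double, and $U$ has no negative critical value. Inspecting (10) at infinity gives the poles:

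- For $d=4$, $U$ has two double poles.
- For $d=3$, $U$ has one double pole and one simple pole.

In both cases the poles of $\xi$ are simple and are exactly the double poles of $U$.

The set $U^{-1}[-\infty,0]$ consists of $d$ arcs of the real projective line, each joining a zero to a pole. Joining these at the double poles leaves two intervals. Between them are two gaps, possibly degenerate.

*The function $Z$.* For generic $u$, the $d$ solutions of $U(x)=u^2$ give $d$ distinct eigenvalues $\xi(x)$. So $A(u)$ acts on the corresponding eigenvector by a scalar $\ell(x,u)$, which is rational in $(x,u)$ with real coefficients. Transposition gives $\ell(x,-u)=1/\ell(x,u)$. Hence $Z=(\ell+1/\ell)/2$ is a real rational function of $x$. Limits of unit eigenvectors give common eigenvectors at the nongeneric points.

The matrices $A(u)^{\pm1}$ are locally bounded for $u\ne\pm1$. By Lemma 8, $Z$ therefore has exactly one pole, and $U-1$ has a simple zero there. The pole is real by symmetry, and has order $n$ by the formula for $\det A(u)$. Move it to $x=\infty$.

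For imaginary $u$ we have $|\ell|=1$, and $A(\infty)=I$. For $\operatorname{Re}u>0$ we have $|\ell|\le1$, and the inequality is strict by the open mapping theorem. This proves (2) of the statement. The solutions of $U=1$ are $\infty$, the points $x_0=(\xi_0,0)$ and $\bar x_0$, and at most one more, which must be real. This proves item 3. At the real solutions, $\xi=0$.

Suppose two eigenvalues of $A(u)$ coincided identically. Then there would be distinct local branches $x,x'$ with $U(x)=U(x')$ and $Z(x)=Z(x')$. Continuing $x$ to $\infty$ would force $x'\to\infty$ as well. But $U$ is injective near $\infty$. This completes item 1.

If $d=4$, then $U$ vanishes at both ends of the gap containing $\infty$. So the other real solution $p$ of $U=1$ lies in that gap. Now $\xi$ is a multiple of $(x-p)/((x-m)(x-m'))$, where $p$ is not between the poles $m,m'$. This gives item 4.

If $d=3$, then $U$ runs from $0$ to $+\infty$ in the gap next to its simple pole. So that gap contains $\infty$. Replacing $x$ by $-x$ if needed gives item 5. □

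## 6 Deformations of an optimizing configuration

The first-order condition has many solutions. We obtain three further restrictions by comparing with other configurations. Call a real rational matrix function $g$ *admissible* if $g(-u)^Tg(u)=I$ and $g$ has no pole at $\pm1$.

**Lemma 10.** *For admissible $g$ there is a configuration, with associated function $\tilde A(u)$, such that $h=g^{-1}Ag\tilde A^{-1}$ is admissible. If $g$ depends analytically on a parameter near $u=\pm1$, then so does the configuration.*

*Proof.* Let $\tilde a_1$ be the normalization of $g(1)^{-1}a_1$, and put $g_1=P_1(u)g(u)\tilde P_1(u)^{-1}$. Its residue at $1$ is a multiple of $P_1g(1)\tilde a_1\tilde a_1^T=0$. Since $\det g_1=\det g$, its inverse is also regular at $1$. The identity $g_1(-u)^Tg_1(u)=I$ then makes $g_1$ regular at $-1$. Repeating for the other factors gives $Ag=g_n\tilde A$, and $h=g^{-1}g_n$. □

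**Lemma 11.** *There is no nonreal $x$ at which $U$ and $Z$ are both real.*

*Proof.* At such a point $\ell(x)$ is real, and $U(x)=s^2$ with $s>0$. By Proposition 9, $s\ne1$. By (10), $\xi(x)$ is nonreal.

Let $v$ be the normalized real part of the common eigenvector. Then $v$ is an eigenvector of $A(s)$ but not of $X(s)$. Take
$$g(u)=I+\frac{2s}{u-s}vv^T.$$
This is admissible, and $g^{-1}(s)=I-vv^T$. So $g^{-1}Ag$ is regular and invertible at $s$, and hence at $-s$. In Lemma 10, $h$ therefore has no poles and $h(\infty)=I$. Thus $\tilde A=g^{-1}Ag$.

The new configuration also has the eigenvalue $\lambda$. Form its matrix $\tilde X(u)$ using the same $\xi_0$. Then
$$Y=g^{-1}Xg-\tilde X$$
vanishes at $1$, and by transposition at $-1$.

Both terms of $Y$ commute with $\tilde A(u)$, whose spectrum is generically simple. So the eigenvalues of $Y$ are differences of eigenvalues of $X$ and $\tilde X$. Hence $\operatorname{tr}Y^2$ is a polynomial of degree at most $2$. It has double zeros at $\pm1$, so it vanishes. As $Y$ is Hermitian on the imaginary axis, $Y=0$.

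But $Y$ has the residue $2s(I-vv^T)X(s)vv^T\ne0$ at $s$, a contradiction. □

The next lemma computes a second variation. It remains valid if we add a dimension on which $X=0$ and $A=1$. Write $\Delta B=ABA^{-1}-B$.

**Lemma 12.** *Let $B(u)$ be real and rational, with $B(-u)^T=-B(u)$ and no pole at $\pm1$. Suppose $\Delta B$ has poles only at $\pm1$ and vanishes at $\infty$. Then*
$$\sum\operatorname{Res}\frac{\operatorname{tr}\big(X[\Delta B,B]\big)}{u^2-1}\,du\le0,\tag{11}$$
*where the sum is over the poles of $B$ on the sphere. Each residue is unchanged if a locally holomorphic function is added to $B$.*

*Proof.* Apply Lemma 10 to $g=(I+\varepsilon B/2)(I-\varepsilon B/2)^{-1}$, and write $h=I+\varepsilon h_1+\varepsilon^2h_2+\cdots$. Each $h_k$ is rational and regular at $\pm1$. We have $h=(g^{-1}AgA^{-1})(A\tilde A^{-1})$, where
$$g^{-1}AgA^{-1}=I+\varepsilon\Delta B+\tfrac12\varepsilon^2\big([\Delta B,B]+(\Delta B)^2\big)+\cdots.$$
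The coefficients of $A\tilde A^{-1}-I$ have poles only at $\pm1$ and vanish at $\infty$. Hence $h_1=0$. Likewise $h_2-\frac12[\Delta B,B]$ has poles only at $\pm1$ and vanishes at $\infty$.

Now $\tilde A(1)$ is similar to $(I-\varepsilon^2h_2(1)+O(\varepsilon^3))A(1)$. Its eigenvalue near $\lambda$ satisfies
$$2\operatorname{Re}\big(\xi_0\log(\tilde\lambda/\lambda)\big)=-\varepsilon^2\operatorname{tr}(Xh_2)(1)+O(\varepsilon^3).$$
As $\tilde\lambda-\lambda=O(\varepsilon^2)$, (9) gives $\operatorname{tr}(Xh_2)(1)\ge0$.

Since $h_2(-u)^T=-h_2(u)$, the function $\operatorname{tr}(Xh_2)$ is odd. So the residues of $\operatorname{tr}(Xh_2)\,du/(u^2-1)$ at $\pm1$ sum to this nonnegative number. The residue theorem gives (11).

Finally, adding a locally holomorphic $H$ to $B$ changes the numerator by
$$\operatorname{tr}\big(X[\Delta(B+H),H]\big)-\operatorname{tr}\big(H[A^{-1}(\Delta B)A,X]\big).$$
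This is bounded near the pole. That includes the pole at $\infty$, where $X=O(u)$ and $\Delta B,\Delta H=O(1/u)$. So it contributes no residue. □

**Lemma 13.** *If $Z(x)=1$ and $U(x)$ is finite, then $\xi(x)\le0$.*

*Proof.* Write $U(x)=s^2$ with $s$ imaginary. Let $v$ be a unit common eigenvector, so that $A(s)v=v$. If $s=0$, choose $v$ real. Add a new unit vector $f\perp V$, and put
$$H=vf^T+fv^*,\qquad B=\frac{H}{u-s}+\frac{H^T}{u+s}.$$
For $s=0$ use $B=H/u$. As $H$ is Hermitian and commutes with $A(s)$, Lemma 12 applies. The residues at $\pm s$ are equal by symmetry.

Let $\Theta=-A'(s)A(s)^{-1}$. It is $2/(1-s^2)$ times the sum of the conjugates of $Q_j$ by the unitaries $P_n(s)\cdots P_{j+1}(s)$. A vector in its kernel is orthogonal to $a_n$, then to $a_{n-1}$, and so on. Thus $v^*\Theta v>0$, while $\Theta f=0$.

At $u=s$ we have $\Delta(H/(u-s))=-[\Theta,H]$. Also $[[X(s),H],H]=2\xi(x)(vv^*-ff^T)$. So the residue in (11) is
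$$\frac{2\,\xi(x)\,v^*\Theta v}{1-s^2},$$
and the claim follows. □

Near a double pole $m$ we have $U\sim-k^2/(x-m)^2$ with $k>0$. Let $x_+(u)=m+ik/u+\cdots$ solve $U=u^2$. It lies in the upper half-plane for large $u>0$, and $\ell(x_+(u))\to1$.

**Lemma 14.** *For large $u>0$, the principal argument of $\ell(x_+(u))$ has the sign of $\rho=\operatorname{Res}_m\xi$.*

*Proof.* By Rellich's theorem, an analytic family of Hermitian matrices has analytic orthonormal eigenvectors [Kat66, II.6]. Apply this to $tX(i/t)$ near $t=0$. We get an eigenvector $v(u)$ for $\xi_+(u)=\xi(x_+(u))$ that is holomorphic at $\infty$ and has unit length for imaginary $u$. Writing $\bar v(u)=\overline{v(\bar u)}$, this means $\bar v(-u)^Tv(u)=1$.

Write $A(u)v(u)=\ell_+(u)v(u)$. On the imaginary axis, $\xi_+$ is real and $|\ell_+|=1$. So for real $u$,
$$\xi_+(-u)=\overline{\xi_+(u)},\qquad\ell_+(u)\ell_+(-u)=e^{2i\phi(u)},\qquad\phi=\arg\ell_+.$$
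Thus $\phi$ is even. By Lemma 11 it is not identically zero, so $\phi\sim\alpha u^{-2r}$ for some $\alpha\ne0$ and $r\ge1$.

Put $K=v(u)v(-u)^T$. For real $u$,
$$[X,K]=2i(\operatorname{Im}\xi_+)K,\qquad AKA^{-1}=e^{2i\phi}K,\qquad\operatorname{tr}K^2=0,\qquad\operatorname{tr}K\bar K=1.$$
Let $\beta$ be a real odd polynomial of degree less than $2r$, and let $B$ be the polynomial part of $\beta(K+\bar K)$ at $\infty$. It satisfies the hypotheses of Lemma 12, and we may compute the residue from $\beta(K+\bar K)$ itself. The integrand is
$$-\frac{4\beta^2\operatorname{Im}\xi_+\sin2\phi}{u^2-1}=\frac{8\rho\alpha}{k}\,\beta^2u^{-1-2r}\big(1+O(u^{-2})\big).$$
The residue at $\infty$ is minus the coefficient of $1/u$.

If $r\ge2$, take $\beta=u+tu^{2r-1}$. The residue is $-16\rho\alpha t/k+O(t^2)$, which violates (11) for a suitable small $t$. So $r=1$. Now $\beta=u$ gives $\rho\alpha\ge0$, and both factors are nonzero. □

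## 7 Proof of Theorem 1

**Proposition 15.** *Let $\lambda$ be nonreal, extremal, and not on an exceptional circle. Then $d=3$, and $\lambda$ or $\bar\lambda$ lies on $\mathcal C_n$.*

*Proof.* All solutions of $Z(x)\in[-1,1]$ are real. So $Z$ has $n-1$ simple real critical points. Its critical values alternate in sign and have modulus at least $1$.

From each critical point, an arc on which $Z$ is real and $|Z|$ increases enters the upper half-plane. It cannot return to the real axis, since it would have to do so at a critical point, with $|Z|$ decreasing. It therefore tends to $\infty$ in a direction $j\pi/n$ with $0<j<n$.

By Lemma 11, $\operatorname{Im}U$ never vanishes on these arcs. Since $U=1+\kappa/x+O(x^{-2})$,
$$\operatorname{Im}U\text{ has the sign of }-\kappa\text{ on every arc.}\tag{12}$$

A double pole $m$ of $U$ is a local maximum of $Z$, so one of the arcs starts there. In a small upper half-disc about $m$ we have two separating curves:

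- $\arg\ell$ is negative to the left of this arc and positive to its right.
- $\operatorname{Im}U$ is negative to the left of the curve $x_+(u)$, $u>0$, and positive to its right.

Hence $\operatorname{Im}U>0$ on the arc exactly when $\arg\ell(x_+(u))<0$. By (12) and Lemma 14, the residue of $\xi$ at every double pole has the sign of $\kappa$. Item 4 of Proposition 9 now excludes $d=4$.

So $d=3$. The equation $U=1$ has no finite real solution, and $U(e_4)=0$. Thus $U<1$ on $(e_4,\infty)$, and $\kappa<0$. Therefore $\xi=\rho/(x-m)$ with $\rho<0$, which is positive to the left of $m$. By Lemma 13, $Z\ne1$ on $(e_1,m)$. Since $Z(e_1)=Z(m)=1$, the point $m$ is the second critical point of $Z$.

Let $c$ be the first critical point. It cannot lie in $(e_3,m)$, because $U'<0$ there, which would contradict (12). Two cases remain.

- If $e_2=e_3$, then $Z^{-1}[-1,1]$ is one interval, and $c\le e_3<m$. After an affine change of variable, $(Z,U)$ is a pair (4).
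- If $e_2<e_3$, then $c$ lies in the gap and every other critical value is $\pm1$. So $(Z,U)=(Z_b,U_b)$ for some $b>1$. As $U=1$ has nonreal roots, $b<b_n$.

In both cases $\lambda=\ell(x_0)$ lies on $\mathcal C_n$ or its conjugate. □

*Proof of Theorem 1.* Proposition 3 covers $n=3$ and the real axis. Let $n\ge4$, and work in the open lower half-plane, which contains $\mathcal C_n$ except for its endpoints.

By Proposition 15 and the density of extremal points, the boundary of $\Lambda_n$ in this half-plane lies in the union of $\mathcal C_n$ and the exceptional circles. So each component of the complement of these curves is either contained in $\Lambda_n$ or disjoint from it. The unbounded component is disjoint from it.

We next locate the circles. The arc in Proposition 4 crosses the ray $\arg\mu=\pi/n$ at a modulus $r$ with
$$r^2+2\gamma r+1=4\gamma^2.$$
This forces $r^2>\tau$, since $\tau=2\gamma^2-1<\gamma^2$. Thus $-r^n$ lies outside all exceptional circles and is a limit of nonreal points of $\Lambda_n$.

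If $|\lambda_*|<r^n$, a small half-disc about $-r^n$ would lie in the unbounded component, which is impossible. So $|\lambda_*|\ge r^n$. By Lemma 5, every exceptional circle lies strictly inside $\mathcal C_n\cup\overline{\mathcal C_n}$, where the bar denotes conjugation.

Each bounded component therefore contains a half-annulus centered at $0$ inside the unit disc. Repeating a vector shows that $\Lambda_3\subset\Lambda_n$, and $\Lambda_3$ contains nonreal points of every modulus in $(0,1)$. Hence each bounded component meets $\Lambda_n$, and so is contained in it. Taking closures and conjugates gives the stated formula.

Finally, extremal points are dense in $\mathcal C_n$ and are attained in $\mathbb R^3$. By compactness, so is every point of $\mathcal C_n$. □

## 8 Remark on the Zolotarev arc

The following example, which is not used in the proof, shows that regular configurations are not always optimal. The matrix
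$$G=I-\frac1{14}\begin{pmatrix}0&3\sqrt2&4\sqrt2&4-\sqrt2\\3\sqrt2&0&4+\sqrt2&4\sqrt2\\4\sqrt2&4+\sqrt2&0&3\sqrt2\\4-\sqrt2&4\sqrt2&3\sqrt2&0\end{pmatrix}$$
is positive semidefinite of rank $3$. Its Gauss–Seidel eigenvalues are $0$, $1$, and the roots of $1372\lambda^2+219\lambda+9$. These roots have modulus about $0.0810$ and argument about $\pm170.2^\circ$. At that argument, the inequality in Corollary 2 would allow a modulus of only about $0.0795$. Here $\delta_4\approx16.8^\circ$.

## 9 Hyperplanes vs. general subspaces

Fix $0<\psi<\pi$ and let $n\to\infty$. The largest modulus at argument $\psi$ is
$$1-\frac{\psi(4\pi-\psi)}{4n}+O(n^{-2})\ \text{ in }\Lambda_n,\qquad1-\frac{\psi(2\pi-\psi)}{2n}+O(n^{-2})\ \text{ in }\Gamma_n.$$
So the least damping of an oscillating mode for real hyperplanes exceeds the bound from $\Gamma_n$ by the asymptotic factor $(4\pi-\psi)/(4\pi-2\psi)$. This factor rises from $1$ to $3/2$ as $\psi$ goes from $0$ to $\pi$. At $\psi=\pi$ itself, both sets reach $-\cos^n(\pi/n)$. This jump is the spike in Theorem 1.
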